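\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Shift-averaged Kolmogorov superpositions]{Shift-Averaged Kolmogorov Superpositions with One Smooth Inner Function: Exactness and Sharp H\"older Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The approximate Kolmogorov superpositions of Song, Cheng, Toscano and Wang are averages over $N$ shifts of a $C^2$ function that is rebuilt for every $N$. We ask whether one fixed smooth function, averaged over all shifts, gives an exact representation. We construct a strictly increasing $\phi\in C^\infty(\R)$ such that every $f\in C([0,1]^d)$ equals
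$\frac12\int_{-1}^1 g\big(\phi(s)+\sum_{p=1}^d2^p\phi(x_p+s)\big)\,ds$
for a continuous univariate $g$. We then determine the cost of inner smoothness. For $0<\alpha<1$, some monotone $\phi\in C^m$ represents all $\alpha$-H\"older functions with $\beta$-H\"older outer functions if and only if $\beta\le\alpha/(d+1)$ and $\beta<\alpha/m$. If $g$ may depend on the shift, the same holds with $d$ in place of $d+1$. In that case, for $d\ge3$, no family of inner maps bounded in $C^m$ has a larger critical exponent. For each finite $m$, a fixed $\phi\in C^m$ also gives finite superpositions with error $O(N^{-A})$ for every $A$.
\end{abstract}

\maketitle

\section{Introduction}

The work of Kolmogorov and Arnold on Hilbert's 13th problem culminated in the following theorem \cite{Kol}: \emph{for $d\ge2$, there are continuous functions $\psi_{p,q}$ such that each $f\in C([0,1]^d)$ can be written as}
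\begin{equation}\label{KST}
f(x_1,\dots,x_d)=\sum_{q=0}^{2d}g_q\Big(\sum_{p=1}^d\psi_{p,q}(x_p)\Big)
\end{equation}
\emph{with continuous $g_q$.} Lorentz \cite{Lor} reduced the outer functions $g_q$ to a single one. Sprecher \cite{Spr} generated the inner functions $\psi_{p,q}$ from shifts of one increasing function (see also \cite{BG}), a form that has recently been turned into a network architecture \cite{Hag}. The inner functions can be Lipschitz \cite{Fri}. They cannot be continuously differentiable, however many terms are allowed in the finite sum \cite{VH}.

This obstruction led to approximate versions with a growing number of terms \cite{Kur,IP,DS}. Song, Cheng, Toscano and Wang \cite{SCTW} constructed a strictly increasing $\phi_N\in C^2$ and weights $\lambda_p=\lambda_p(N)$ such that every $\alpha$-H\"older $f$ satisfies
\begin{equation}\label{SCTW}
\Big\|f-\frac1N\sum_{q=0}^{N-1}g_q\Big(\sum_{p=1}^d\lambda_p\,\phi_N(x_p-qN^{-2})\Big)\Big\|_\infty=O(N^{-\alpha})
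\end{equation}
for suitable $g_q\in C^2$ with $\|g_q\|_\infty\le\|f\|_\infty$. Written in this way, their approximant is an average over equally spaced shifts that fill one period of $\phi_N'$. The generating function does not survive the limit $N\to\infty$. Its first two derivatives grow like $N$ and $N^3$, while $\phi_N$ itself tends to the identity.

We ask whether the generating function can be kept fixed and smooth, so that the average over \emph{all} shifts is exact:
\begin{equation}\label{M1}
f(x)=\frac12\int_{-1}^1g\Big(s,\sum_{p=1}^d\lambda_p\,\phi(x_p+s)\Big)\,ds,\qquad x\in[0,1]^d .
\end{equation}
Here $s$ replaces the index $q$. We also consider the special case with a single univariate outer function,
\begin{equation}\label{M2}
f(x)=\frac12\int_{-1}^1g\Big(\lambda_0\,\phi(s)+\sum_{p=1}^d\lambda_p\,\phi(x_p+s)\Big)\,ds,\qquad x\in[0,1]^d .
\end{equation}
In both formulas, $\phi:\R\to\R$ is nondecreasing, the weights are positive, and neither depends on $f$. The average involves one parameter in every dimension, whereas a decomposition into plane waves uses $d-1$. Put $D=d$ for \eqref{M1} and $D=d+1$ for \eqref{M2}. Our results are as follows.

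\begin{itemize}
\item[(i)] Both representations hold for all continuous $f$, with continuous $g$ and an explicit strictly increasing $\phi\in C^\infty$. The derivative $\phi'$ must vanish on a set of positive measure, so $\phi$ cannot be analytic (Theorem \ref{main}).
\item[(ii)] Let $0<\alpha<1$. Some $\phi\in C^m$ represents all $\alpha$-H\"older functions with $\beta$-H\"older outer functions if and only if
\begin{equation}\label{range}
\beta\le\frac\alpha D\qquad\text{and}\qquad\beta<\frac\alpha m
\end{equation}
(Theorem \ref{main}). Thus the first $D-1$ derivatives of the inner function cost nothing, and the passage to a single outer function costs exactly one dimension.
\item[(iii)] For $d\ge3$, the critical exponent $\alpha/\max\{m,d\}$ of \eqref{M1} does not increase if we give up shifts, monotonicity and additivity, and allow any family of inner maps bounded in $C^m$ (Theorem \ref{general}).
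\item[(iv)] One fixed $\phi\in C^m$ with $N$ equally spaced shifts approximates every H\"older function within $O(N^{-A})$ for every $A$, with outer terms of size $O(1/N)$ as in \eqref{SCTW} (Theorem \ref{finite}).
\end{itemize}

The closest earlier result on outer regularity that we know is due to Schmidt-Hieber \cite{SH}. He obtained the exponent $\alpha\log2/(d\log3)$ with a single term and no averaging, but with a discontinuous inner function. By comparison, \eqref{M1} attains $\alpha/d$ with an inner function of class $C^{d-1}$. Lai and Shen \cite{LS} derive rates under the assumption that the outer function is H\"older continuous. For our representation we identify the corresponding class of targets exactly (Theorem \ref{torus}). Dzhenzher \cite{Dzh} studies random translations of the hidden sum, and obtains representations almost everywhere with continuous inner and Borel outer functions.

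Several of our tools are borrowed. The smooth steps across small gaps follow \cite{IP,SCTW}. Interleaving binary digits and decoding them with a Lebesgue curve is the device of \cite{SH}. Counting the shifts that meet a gap and iterating on the residual goes back to \cite{Kol}. This iteration normally destroys H\"older regularity, because a point in a gap is decoded as a distant point; such errors are called dislocations in \cite{SCTW}. The new ingredient is Lemma \ref{avg}, which shows that averaging over the shifts of a monotone function restores the lost regularity.

Section \ref{sec2} constructs the inner function and Section \ref{sec3} the outer functions. Section \ref{sec4} proves the main results and their sharpness, and ends with some remarks.

\section{Shape functions and the generating function}\label{sec2}

We work first on the torus $\T^d$, where $\T=\R/\Z$, and return to the cube in Section \ref{sec4}. Distances are taken in the maximum norm. For a scalar $s$ we write $x+s=(x_1+s,\dots,x_d+s)$. For $0<\alpha\le1$, we denote the H\"older seminorm by $[u]_\alpha$, and the norm of $\cH^\alpha$ by $\|u\|_\alpha=\|u\|_\infty+[u]_\alpha$.

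Fix $0<\theta\le1/(4d)$ and put $\theta_j=\theta(j+1)^{-2}$ for $j\ge0$. With $\{t\}=t-\lfloor t\rfloor$, define the gaps of generation $j$ and the remaining sets by
\[
G_j=\big\{t:\{2^jt\}>1-\theta_j\big\},\qquad E_J=\R\setminus\bigcup_{j\le J}G_j,\qquad E=\bigcap_{J}E_J .
\]
Since $\sum_j\theta_j\le2\theta$, every $x$ satisfies
\begin{equation}\label{cover}
\big|\{s\in\T:\ x+s\notin E^d\}\big|\le2d\theta\le\tfrac12 .
\end{equation}

The shape function $S$ equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. We use two choices of $S'$ on $(0,1)$ and of a sequence $M_j$, $j\ge0$:
\begin{itemize}
\item[(A)] $S'(z)=c\,z^k(1-z)^k$ and $M_j=2^{-\kappa j}$, where $\kappa\ge d$ is real and $k=\lceil\kappa\rceil$;
\item[(B)] $S'(z)=c\,e^{-1/(z(1-z))}$ and $M_j=2^{-(d+1)j^2}$.
\end{itemize}
Here $c$ normalizes $\int_0^1S'=1$.

\begin{definition}[{\bf Generating function}]
We set
\[
\varphi(t)=\sum_{j\ge0}(M_j-2M_{j+1})\,\sigma_j(t),\qquad
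\sigma_j(t)=\lfloor2^jt\rfloor+S\Big(\frac{\{2^jt\}-1+\theta_j}{\theta_j}\Big).
\]
Let $\varphi^\flat$ be the same series with $\lfloor2^jt\rfloor$ in place of $\sigma_j(t)$.
\end{definition}

\begin{lemma}\label{inner}
The following properties hold.
\begin{itemize}
\item[(i)] We have $\varphi\in C^m$ for all integers $m<\kappa$ in case {\rm(A)}, and $\varphi\in C^\infty$ in case {\rm(B)}. Moreover, $\varphi$ is strictly increasing, $\varphi(t+1)=\varphi(t)+1$, and $\{\varphi'=0\}=E$.
\item[(ii)] If $e_i(t)$ are the binary digits of $\{t\}$, not eventually all $1$, then $\varphi^\flat(t)=\lfloor t\rfloor+\sum_{i\ge1}e_i(t)M_i$. On $E_J$ we have $0\le\varphi-\varphi^\flat\le M_J$. In particular, $\varphi=\varphi^\flat$ on $E$.
\item[(iii)] In case {\rm(A)}, for each $i\ge0$ there is a periodic piecewise polynomial $P_i\ge0$, of degree at most $2k$ and with at most $2^{i+2}$ pieces per period, such that $\|\varphi'-P_i\|_{L^1(\T)}\le2^{-i(\kappa-1)}$.
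\end{itemize}
\end{lemma}

\begin{proof}
The coefficients $M_j-2M_{j+1}$ are positive, and telescoping gives
\begin{equation}\label{tele}
\sum_{j\ge i}2^{j-i}(M_j-2M_{j+1})=M_i .
\end{equation}
For the stated orders $m\ge1$ we have $\|\sigma_j^{(m)}\|_\infty\le C(2^j/\theta_j)^m$, so the differentiated series converge uniformly. The derivative $\sigma_j'$ is positive on $G_j$ and zero elsewhere, and $\bigcup_jG_j$ is dense. Together with \eqref{tele} for $i=0$, this proves (i).

The formula in (ii) follows from \eqref{tele} and $\lfloor2^jt\rfloor=2^j\lfloor t\rfloor+\sum_{1\le i\le j}2^{j-i}e_i(t)$. The difference $\sigma_j(t)-\lfloor2^jt\rfloor$ lies in $[0,1]$ and vanishes off $G_j$. Since $\sum_{j>J}M_j\le M_J$, the bound on $E_J$ follows.

For (iii), take $P_i=\sum_{j\le i}(M_j-2M_{j+1})\sigma_j'$. By \eqref{tele}, the error in $L^1$ equals $2^{i+1}M_{i+1}$.
\end{proof}

\begin{definition}[{\bf Kolmogorov map and shift average}]
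Let $\Psi(y)=\sum_{p=1}^d2^{p-1}\varphi(y_p)$, which also defines a map $\T^d\to\T$. For a bounded Borel function $g$ on $\T^2$, let
\[
Tg(x)=\int_\T g\big(s,\Psi(x+s)\big)\,ds,\qquad x\in\T^d .
\]
We define $\Psi^\flat$ and $T^\flat$ in the same way from $\varphi^\flat$. They do not depend on $\theta$.
\end{definition}

\section{Construction of outer functions and exact representation}\label{sec3}

\subsection{Regularization by averaging}
The following estimate is used both for the construction and for its optimality. It is similar in spirit to the bounds on the variation of roots of nonnegative smooth functions in \cite{CJS}.

\begin{lemma}\label{avg}
Let $\phi\in C^1(\R)$, $\lambda_p>0$, $g\in C^1(\R^2)$ and
\[
U(x)=\int_{s_0}^{s_1}g\Big(s,\sum_{p=1}^d\lambda_p\phi(x_p+s)\Big)ds .
\]
Let $I$ be a compact interval containing every $x_p+[s_0,s_1]$. Let $P\ge0$ be a piecewise polynomial on $I$, possibly discontinuous, with at most $n$ pieces of degree at most $k$. Then
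\[
|\nabla U(x)|\le C\big(n\|g\|_\infty+\|\partial_sg\|_\infty+\|\phi'-P\|_{L^1(I)}\|\partial_tg\|_\infty\big),
\]
where $t$ denotes the second argument of $g$, and $C$ depends only on $d$, $k$, $s_1-s_0$ and the weights.
\end{lemma}

\begin{proof}
By adding a constant that tends to zero, we may assume $P>0$. Fix $p$ and put
\[
u(s)=\sum_{r}\lambda_r\phi(x_r+s),\qquad
w(s)=\frac{\lambda_pP(x_p+s)}{\sum_r\lambda_rP(x_r+s)},\qquad
\delta_r(s)=\lambda_r(\phi'-P)(x_r+s).
\]
The function $w$ takes values in $[0,1]$ and is rational of degree at most $k$ on each of at most $dn$ intervals. It therefore has $O(n)$ monotone pieces, and its total variation is at most $Cn$. We have $\lambda_p\phi'(x_p+s)=wu'+\delta_p-w\sum_r\delta_r$. Hence
\[
\partial_pU(x)=\int_{s_0}^{s_1}w\,\Big(\frac{d}{ds}\big[g(s,u(s))\big]-\partial_sg\Big)ds+\int_{s_0}^{s_1}\Big(\delta_p-w\sum_r\delta_r\Big)\partial_tg\,ds .
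\]
Integration by parts bounds the term with the total derivative by $(2+\operatorname{Var}w)\|g\|_\infty$. The remaining terms are estimated directly.
\end{proof}

We shall repeatedly use an elementary summation rule. If $0<\alpha<1$ and $0<\eps\le1$, then functions $u_i$, $i\ge0$, on any metric space satisfy
\begin{equation}\label{sum}
\|u_i\|_\infty\le\eps2^{-i\alpha},\quad[u_i]_1\le2^{i(1-\alpha)}\quad\Longrightarrow\quad\Big\|\sum_iu_i\Big\|_\alpha\le C_\alpha\eps^{1-\alpha}.
\end{equation}
Indeed, split $\sum_i\min\{2\eps2^{-i\alpha},h2^{i(1-\alpha)}\}$ at $2^i=\eps/h$.

In case (A), let $\cG^\alpha$ be the space of $\alpha$-H\"older functions on $\T^2$ for the metric $|s-s'|+|t-t'|^{1/\kappa}$. Its elements are $(\alpha/\kappa)$-H\"older in $t$. H\"older norms on $\T^2$ always refer to this metric. For $g$ Lipschitz in the ordinary sense, put
\[
\langle g\rangle_i=\|g\|_\infty+2^{-i}\|\partial_sg\|_\infty+2^{-\kappa i}\|\partial_tg\|_\infty .
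\]

\begin{corollary}\label{bounded}
In case {\rm(A)}, for $i\ge0$ and $0<\alpha<1$,
\begin{equation}\label{Tbound}
[Tg]_1\le C2^i\langle g\rangle_i,\qquad[Tg]_\alpha\le C_\alpha[g]_\alpha ,
\end{equation}
with constants independent of $\theta$ and $i$.
\end{corollary}

\begin{proof}
For smooth $g$, the first bound follows from Lemmas \ref{inner}(iii) and \ref{avg}. It extends to Lipschitz $g$ by mollification. Now let $g\in\cG^\alpha$, and mollify it at the scale $2^{-i}$ in $s$ and $2^{-\kappa i}$ in $t$. Successive differences give $g=g(0,0)+\sum_{i\ge0}g_i$ with $\langle g_i\rangle_i\le C2^{-i\alpha}[g]_\alpha$. Apply the first bound and \eqref{sum} to the functions $Tg_i$.
\end{proof}

\subsection{Separation and control of dislocations}
For $w\in\{0,\dots,2^d-1\}$, let $\mathbf e(w)\in\{0,1\}^d$ be determined by $w=\sum_p2^{p-1}\mathbf e_p(w)$. By Lemma \ref{inner}(ii), the values of $\Psi^\flat$ modulo $1$ lie in the compact set
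\[
\cC=\Big\{\sum_{i\ge1}w_iM_i:\ w_i\in\{0,\dots,2^d-1\}\Big\}.
\]

\begin{lemma}\label{sep}
Assume case {\rm(B)}, or case {\rm(A)} with $\kappa>d$.
\begin{itemize}
\item[(i)] There is a continuous $\Gamma:\T\to\T^d$ with $\Gamma(\Psi(y))=y$ for $y\in E^d$. In case {\rm(A)}, it is $(1/\kappa)$-H\"older, and $|\Gamma(\Psi(y))-y|\le C2^{-J}$ for $y\in E_J^d$.
\item[(ii)] For each $\eps>0$ there is a Lipschitz function $\chi:\T\to[0,1]$, equal to $1$ on $\cC$, such that
\begin{equation}\label{cut}
\int_{\{s\in\T:\ x+s\notin E^d\}}\chi(\Psi(x+s))\,ds\le\eps\qquad\text{for all }x\in\T^d .
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
(i) We have $M_{j+1}\le rM_j$ with a fixed $r<2^{-d}$. Hence $(2^d-1)\sum_{i>j}M_i\le(1-c_0)M_j$ for some $c_0>0$ and all $j\ge0$. It follows that $\cC\subset[0,1-c_0]$. It also follows that two digit sequences which first differ at place $j$ give points at distance at least $c_0M_j$ in $\T$. We may thus define
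\[
\Gamma\Big(\sum_iw_iM_i\Big)=\sum_i2^{-i}\mathbf e(w_i)\in[0,1]^d .
\]
The images of two such points are at most $2^{1-j}$ apart. So $\Gamma$ is continuous on $\cC$, and $(1/\kappa)$-H\"older in case (A). Linear interpolation on the complementary arcs preserves these properties. Since $\Gamma\circ\Psi^\flat$ is the identity of $\T^d$, the remaining claims follow from Lemma \ref{inner}(ii).

(ii) Let $u(s)=\Psi(x+s)$. By Lemma \ref{inner}(i), $x+s\notin E^d$ exactly when $u'(s)>0$. If $0<u'(s)<\eta$, then $0<\varphi'(x_p+s)<\eta$ for some $p$. Also, $u$ increases by $2^d-1$ over a period. The integral in \eqref{cut} is therefore at most
\[
d\,\big|\{t\in\T:0<\varphi'(t)<\eta\}\big|+\frac{2^d-1}{\eta}\int_\T\chi .
\]
Choose $\eta$ so that the first term is at most $\eps/2$. The set $\cC$ is null, because it is covered by $2^{dj}$ intervals of length $M_j$. We can therefore choose $\chi$ so that the second term is at most $\eps/2$.
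\end{proof}

\subsection{Outer functions}
Under the assumptions of Lemma \ref{sep}, fix $\eps\le1/8$ and a corresponding $\chi$. The function $W(x)=\int_\T\chi(\Psi(x+s))\,ds$ is Lipschitz, and $\frac12\le W\le1$ by \eqref{cover}. Our first approximation to the outer function is
\begin{equation}\label{lift}
\cL f(s,t)=\chi(t)\,v(\Gamma(t)-s),\qquad v=f/W .
\end{equation}

\begin{theorem}\label{torus}
The operator $T$ has the following properties.
\begin{itemize}
\item[(i)] In case {\rm(B)}, every $f\in C(\T^d)$ equals $Tg$ for some $g\in C(\T^2)$ with $\|g\|_\infty\le4\|f\|_\infty$.
\item[(ii)] In case {\rm(A)} with $\kappa>d$, we have $T(\cG^\alpha)=\cH^\alpha(\T^d)$ for every $0<\alpha<1$.
\item[(iii)] In case {\rm(A)} with $\kappa=d$, the same identity holds for a given $0<\alpha<1$, provided that $\theta$ is small enough in terms of $d$ and $\alpha$.
\end{itemize}
In each case $g$ can be chosen to depend linearly on $f$. This choice is independent of $s$ whenever $f(x+a)=f(x)$ for all scalars $a$.
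\end{theorem}

\begin{proof}
The inclusion $T(\cG^\alpha)\subset\cH^\alpha$ is Corollary \ref{bounded}. For surjectivity, we use a bounded linear map $\cL$ from targets to outer functions, and show that the Neumann series of $R=\mathrm{Id}-T\cL$ converges. Then
\begin{equation}\label{neumann}
g=\cL\sum_{n\ge0}R^nf\qquad\text{satisfies}\qquad Tg=f .
\end{equation}
The maps $\cL$ used below send diagonally invariant functions to functions of $t$ alone, and $T$ does the reverse. This gives the last assertion of the theorem.

\smallskip
(i) With $\cL$ as in \eqref{lift},
\[
Rf(x)=\int_\T\chi(\Psi(x+s))\big[v(x)-v\big(\Gamma(\Psi(x+s))-s\big)\big]\,ds .
\]
The bracket vanishes when $x+s\in E^d$. Hence \eqref{cut} gives
\begin{equation}\label{Rsup}
\|Rf\|_\infty\le4\eps\|f\|_\infty\le\tfrac12\|f\|_\infty .
\end{equation}
Since $\|\cL f\|_\infty\le2\|f\|_\infty$, assertion (i) follows.

\smallskip
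(ii) We use \eqref{lift} again, so \eqref{Rsup} still holds. Write $C_\chi$ for constants that may depend on $\eps$ and $\chi$. The map $(s,t)\mapsto\Gamma(t)-s$ is Lipschitz for our metric on $\T^2$. By the product rule,
\[
[\cL f]_\gamma\le C[f]_\gamma+C_\chi\|f\|_\infty,\qquad0<\gamma<1,
\]
with $C$ independent of $\chi$. Fix $\gamma\in(\alpha,1)$. Corollary \ref{bounded} yields an inequality of Doeblin--Fortet type,
\[
[Rf]_\gamma\le K[f]_\gamma+C_\chi\|f\|_\infty ,
\]
in which $K\ge1$ is \emph{independent of $\eps$}. Iterating it and using \eqref{Rsup}, we get $[R^nf]_\gamma\le C_\chi K^n\|f\|_\gamma$.

Now let $\|f\|_\alpha\le1$. For each $\eta>0$ we can write $f=f_0+f_1$ with $\|f_0\|_\infty\le C\eta^\alpha$ and $\|f_1\|_\gamma\le C\eta^{\alpha-\gamma}$. Indeed, mollify at the scale $\eta$ if $\eta\le1$, and take $f_1=0$ otherwise. Then
\[
|R^nf(x)-R^nf(y)|\le C(4\eps)^n\eta^\alpha+C_\chi K^n\eta^{\alpha-\gamma}|x-y|^\gamma .
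\]
The choice $\eta=(K/4\eps)^{n/\gamma}|x-y|$, together with \eqref{Rsup}, gives
\[
\|R^nf\|_\alpha\le C_\chi\big((4\eps)^{1-\alpha/\gamma}K^{\alpha/\gamma}\big)^n .
\]
For small $\eps$, the series in \eqref{neumann} converges in $\cH^\alpha$, and so $g\in\cG^\alpha$.

\smallskip
(iii) When $\kappa=d$, the set $\cC$ fills the circle and decoding the digits is discontinuous. We remove the jumps one scale at a time. For $t\in[0,1)$ with digits $w_l$ in base $2^d$, not eventually all $2^d-1$, put $\Gamma_i(t)=\sum_{l\le i}2^{-l}\mathbf e(w_l)$. Then $\Gamma_i(\Psi^\flat(y))$ is the lower corner of the dyadic cube of side $2^{-i}$ that contains $y$.

Let $\|f\|_\alpha\le1$, and let $f_i$ be the convolution of $f$ with a mollifier at the scale $2^{-i}$. Put
\[
a_i(s,t)=f_i(\Gamma_i(t)-s),\qquad h_0=a_0,\qquad h_i=a_i-a_{i-1}.
\]
Then $\|h_i\|_\infty+2^{-i}\|\partial_sh_i\|_\infty\le C2^{-i\alpha}$ and $\sum_iT^\flat h_i=f$. Moreover, $h_i(s,\cdot)$ is a step function whose jumps lie in $2^{-di}\Z$. For an integer $\ell\ge1$, define
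\[
b(t)=\max\{0,1-2^{d\ell}\operatorname{dist}(t,\Z)\},\qquad g_i(s,t)=h_i(s,t)\big(1-b(2^{di}t)\big),\qquad\cL f=\sum_ig_i .
\]
Each $g_i$ is Lipschitz, with $\langle g_i\rangle_i\le C_\ell2^{-i\alpha}$. For our metric we have $[g_i]_1\le C2^i\langle g_i\rangle_i$, so \eqref{sum} shows that $\cL:\cH^\alpha\to\cG^\alpha$ is bounded. The residual splits as
\begin{equation}\label{split}
Rf=\sum_iu_i+\sum_i(T^\flat-T)g_i,\qquad u_i=T^\flat(h_i-g_i).
\end{equation}

We estimate the first sum with constants independent of $\ell$. Let $B=b\circ\Psi^\flat$. Since $2^{di}\Psi^\flat(y)\equiv\Psi^\flat(2^iy)$ modulo $1$,
\[
u_i(x)=\int_\T h_i\big(s,\Psi^\flat(x+s)\big)\,B\big(2^i(x+s)\big)\,ds .
\]
If $B(y)\ne0$, the first $\ell$ binary digits of $y_1$ are all equal. Hence $\|u_i\|_\infty\le C2^{-\ell}2^{-i\alpha}$.

Next, let $y,y'\in\R^d$ and $h=|y-y'|$. Put $V(t)=\int_0^t|b'|$ and $Z(s)=V(\Psi^\flat(y+s))$. Then $Z(s+1)=Z(s)+2(2^d-1)$. As $\Psi^\flat$ is nondecreasing in each variable,
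\[
\int_0^1|B(y+s)-B(y'+s)|\,ds\le\int_0^1\big(Z(s+h)-Z(s-h)\big)ds=4(2^d-1)h .
\]
We apply this with $y=2^ix$ and $y'=2^ix'$, noting that $s\mapsto2^is$ preserves the measure on $\T$. The first factor in the integrand of $u_i$ is the same at $x$ and $x'$, unless $x+s$ and $x'+s$ lie in different dyadic cubes of side $2^{-i}$. Such $s$ form a set of measure at most $d2^i|x-x'|$. Together these facts give $[u_i]_1\le C2^{i(1-\alpha)}$. By \eqref{sum}, the first sum in \eqref{split} has $\cH^\alpha$-norm at most $C2^{-\ell(1-\alpha)}$.

For the second sum, \eqref{cover} gives $\|(T^\flat-T)g_i\|_\infty\le4d\theta\|g_i\|_\infty$. Neither $T^\flat$ nor $g_i$ depends on $\theta$. Letting $\theta\to0$, we see that the first bound in \eqref{Tbound} also holds for $T^\flat g_i$. Thus $[(T^\flat-T)g_i]_1\le C_\ell2^{i(1-\alpha)}$ for every $\theta$. Applying \eqref{sum} once more, we obtain
\[
\|Rf\|_\alpha\le C2^{-\ell(1-\alpha)}+C_\ell\,\theta^{1-\alpha}.
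\]
Choosing first $\ell$ and then $\theta$ makes $R$ a contraction of $\cH^\alpha$.
\end{proof}

\section{Main results and their sharpness}\label{sec4}

\subsection{Main result}
We call the outer function in \eqref{M1} \emph{$\beta$-H\"older} if it is Borel and $\sup_s\|g(s,\cdot)\|_\beta<\infty$. Thus our negative results assume no regularity in $s$.

\begin{theorem}\label{main}
Let $d\ge2$. Consider \eqref{M1} with $D=d$, or \eqref{M2} with $D=d+1$, for nondecreasing $\phi$ and positive weights.
\begin{itemize}
\item[(i)] There are weights and a strictly increasing $\phi\in C^\infty(\R)$ that represent every $f\in C([0,1]^d)$ with a continuous $g$. The function $g$ depends linearly on $f$, and $\|g\|_\infty\le4\|f\|_\infty$.
\item[(ii)] Let $m\ge1$ be an integer, $0<\alpha<1$ and $0<\beta\le1$. There are weights and a function $\phi\in C^m(\R)$ that represent every $f\in\cH^\alpha([0,1]^d)$ with a $\beta$-H\"older $g$ if and only if $\beta\le\alpha/D$ and $\beta<\alpha/m$.
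\item[(iii)] If $\phi\in C^1(\R)$ represents every continuous $f$ with a bounded Borel $g$, then $\{\phi'=0\}$ has positive measure. In particular, $\phi$ is not real analytic.
\end{itemize}
\end{theorem}

We shall use the following consequence of the open mapping theorem. Suppose that every $f$ in a Banach space of targets is represented by some $g$ in a Banach space of outer functions, and that both norms dominate the supremum norm. Then the representing pairs $(f,g)$ form a closed subspace that projects onto the targets. Hence $g$ can be chosen with $\|g\|\le C\|f\|$.

The two restrictions in \eqref{range} have different sources. The second is already forced by one explicit function.

\begin{lemma}\label{cusp}
Let $\phi\in C^m(\R)$ be nondecreasing and $\lambda_p>0$. If $0<\alpha<1$, then $f(x)=|x_1-x_2|^\alpha$ has no representation \eqref{M1} with an $(\alpha/m)$-H\"older $g$. If $\alpha=1$, it has none with a $\beta$-H\"older $g$ for $\beta>1/m$.
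\end{lemma}

\begin{proof}
Suppose that a $\beta$-H\"older $g$ represents $f$, and extend $g$ by zero to $|s|>1$. Let $\tilde g$ be its convolution in $s$ with a smooth probability density supported in $[-\frac14,\frac14]$. Since $f(x+a)=f(x)$, averaging over $a$ gives
\[
f(x)=\frac12\int_{-2}^2\tilde g\Big(s,\sum_p\lambda_p\phi(x_p+s)\Big)ds,\qquad x\in[\tfrac14,\tfrac34]^d .
\]
Both $\tilde g$ and $\partial_s\tilde g$ are $\beta$-H\"older in $t$. Mollifying in $t$ at the scales $2^{-im}$, we write $\tilde g=\sum_{i\ge0}g_i$ with smooth $g_i$ and
\[
\|g_i\|_\infty+\|\partial_sg_i\|_\infty+2^{-im}\|\partial_tg_i\|_\infty\le C2^{-im\beta}.
\]
Correspondingly, $f=\sum_iU_i$ on $[\frac14,\frac34]^d$, with $\|U_i\|_\infty\le C2^{-im\beta}$.

Divide $[-2,3]$ into $n$ equal intervals. On these intervals, the Taylor polynomials of $\phi'$ of degree $m-1$ approximate $\phi'$ within $o(n^{1-m})$. Since $\phi'\ge0$, adding the maximal error makes them nonnegative. Lemma \ref{avg} then gives
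\[
\|\nabla U_i\|_\infty\le C2^{-im\beta}\big(n+2^{im}\,o(n^{1-m})\big).
\]
Taking $n=\lceil\delta2^i\rceil$ with $\delta>0$ arbitrarily small, we find $\|\nabla U_i\|_\infty=o(2^{i(1-m\beta)})$.

If $m\beta>1$, it follows that $f$ is of class $C^1$, which is false. If $m\beta=\alpha<1$, we split the series for $f(x)-f(y)$ at $2^i=L/|x-y|$. For each fixed $L$ this gives
\[
|f(x)-f(y)|\le\big(CL^{-\alpha}+o(1)\big)|x-y|^\alpha\qquad\text{as }|x-y|\to0 .
\]
For large $L$, this fails at points with $x_1=x_2$.
\end{proof}

The first restriction comes from a standard chaining argument with random signs. We state it for the more general representation
\begin{equation}\label{M3}
f(x)=\frac12\int_{-1}^1g(s,\Phi_s(x))\,ds,
\end{equation}
where $\Phi_s(x)$ is any bounded Borel function of $(s,x)$.

\begin{lemma}\label{count}
Let $0<\alpha\le1$, and suppose that every $f\in\cH^\alpha([0,1]^d)$ has a representation with a $\beta$-H\"older $g$, either
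\begin{itemize}
\item[(a)] of the form \eqref{M3}, in which case $D=d$, or
\item[(b)] of the form \eqref{M2}, in which case $D=d+1$.
\end{itemize}
If $\alpha<D/2$, then $\beta\le\alpha/D$.
\end{lemma}

\begin{proof}
In case (b), let $\Phi_s(x)$ denote the argument of $g$ in \eqref{M2}, for $|s|\le2$. After an increasing affine change of variable, $\Phi_s$ takes values in $[0,1]$. Let $\cF_l$ consist of the hat functions of height $1$ on the dyadic intervals of length $2^{-l}$, with $t$ and $1-t$ added to $\cF_0$. Every $u\in\cH^\beta([0,1])$ has a uniformly convergent Faber--Schauder expansion whose coefficients on $\cF_l$ are bounded by $2^{-l\beta}\|u\|_\beta$.

Let $n$ be a power of $2$, and divide $[0,1]^d$ into $n^d$ congruent cubes $Q$ with centers $x_Q$. For signs $\xi_Q=\pm1$, put
\[
f(x)=n^{-\alpha}\sum_Q\xi_Q\max\{0,1-4n|x-x_Q|\}.
\]
Then $\|f\|_\alpha\le C$, so $f$ has an outer function of norm at most $C$. Let $x_Q'$ be $x_Q$ with its first coordinate increased by $h=1/(4n)$. For $\Lambda\in\cF_l$, define
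\[
\text{(a)}\ \ a_{Q,\Lambda}=\int_Q\Lambda(\Phi_s(x))\,dx,\qquad
\text{(b)}\ \ a_{Q,\Lambda}=\frac1{2n^{d}}\int_{-1}^1\big[\Lambda(\Phi_s(x_Q))-\Lambda(\Phi_s(x_Q'))\big]ds,
\]
and
\[
X_l(n)=\sup_s\sum_{\Lambda\in\cF_l}\Big(\sum_Qa_{Q,\Lambda}^2\Big)^{1/2},
\]
where the supremum is redundant in case (b).

Test the representation with $\sum_Q\xi_Q\int_Qf$ in case (a), and with $n^{-d}\sum_Q\xi_Q(f(x_Q)-f(x_Q'))$ in case (b). Both quantities are at least $cn^{-\alpha}$. Expand the outer function and replace its coefficients by their bounds. Then average over the signs, using $\mathbb E|\sum_Q\xi_Qa_Q|\le(\sum_Qa_Q^2)^{1/2}$. The result is
\begin{equation}\label{chain}
0<c\le\sum_{l\ge0}2^{-l\beta}\,n^\alpha X_l(n).
\end{equation}

Since $\sum_{\Lambda\in\cF_l}\Lambda\le2$, we have $\sum_{\Lambda\in\cF_l}\sum_Q|a_{Q,\Lambda}|\le C$. We claim that also $|a_{Q,\Lambda}|\le Cn^{-D}$. This is clear in case (a). In case (b), monotonicity gives $\Phi_s(x_Q)\le\Phi_s(x_Q')\le\Phi_{s+h}(x_Q)$. For any nondecreasing $H$ with values in $[0,1]$, it follows that
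\[
0\le\int_{-1}^1\big[H(\Phi_s(x_Q'))-H(\Phi_s(x_Q))\big]ds\le\int_{-1}^1\big[H(\Phi_{s+h}(x_Q))-H(\Phi_s(x_Q))\big]ds\le h .
\]
Each $\Lambda$ is a difference of two such functions, which proves the claim. As $\#\cF_l\le3\cdot2^l$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{Xl}
X_l(n)\le C\min\big\{1,(2^l/n^D)^{1/2}\big\}.
\end{equation}
Since $\alpha<D/2$, we get $n^\alpha X_l(n)\le C2^{l\alpha/D}$, and $n^\alpha X_l(n)\to0$ as $n\to\infty$ for each $l$. If $\beta>\alpha/D$, dominated convergence contradicts \eqref{chain}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Given $f$ on the cube, define
\begin{equation}\label{fold}
F(y)=f\big(2\operatorname{dist}(y_1,\Z),\dots,2\operatorname{dist}(y_d,\Z)\big),\qquad y\in\T^d .
\end{equation}
This preserves continuity, H\"older continuity and the supremum norm, and $f(x)=F(x/2)$. After rescaling $s$, a representation $F=Tg$ becomes \eqref{M1} with $\phi(t)=\varphi(t/2)$ and $\lambda_p=2^{p-1}$.

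For \eqref{M2}, apply Theorem \ref{torus} in dimension $d+1$ to the diagonally invariant function $F(y_1-y_0,\dots,y_d-y_0)$. Its outer function is independent of $s$. Setting $y_0=0$ gives \eqref{M2} with $\lambda_p=2^p$, $0\le p\le d$.

Case (B) now proves (i). If \eqref{range} holds, then $\kappa=\alpha/\beta$ satisfies $\kappa\ge D$ and $\kappa>m$. Case (A) with this $\kappa$, and with $\theta$ small, proves the sufficiency in (ii). The necessity follows from Lemmas \ref{cusp} and \ref{count}, since \eqref{M2} is a special case of \eqref{M1}.

For (iii), it suffices to treat \eqref{M1}. Suppose that $\phi'>0$ almost everywhere, and put $\Phi_s(x)=\sum_p\lambda_p\phi(x_p+s)$. The $C^1$ map $x\mapsto(\Phi_s(x),x_1-x_2)$ has rank two almost everywhere, because one of its minors is $-\lambda_1\phi'(x_1+s)-\lambda_2\phi'(x_2+s)$. It therefore carries Lebesgue measure on the cube to a measure with a density $\rho_s(t,z)$. The functions $f_k=\cos2\pi k(x_1-x_2)$, $k\ge1$, have uniformly bounded outer functions. Hence
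\[
\frac12=\int f_k^2\,dx\le C\int_{-1}^1\int_\R\Big|\int_\R\rho_s(t,z)\cos(2\pi kz)\,dz\Big|\,dt\,ds .
\]
The right-hand side tends to zero by the Riemann--Lebesgue lemma and dominated convergence, a contradiction. Finally, an analytic $\phi$ with $|\{\phi'=0\}|>0$ is constant and represents only constants.
\end{proof}

\begin{remark}\label{Lip}
Let $\alpha=1$ and $m\ge2$. Every $\beta<1/\max\{m,D\}$ is attainable, by Theorem \ref{main}(ii) with an exponent close to $1$. No $\beta>1/\max\{m,D\}$ is attainable: use Lemma \ref{cusp} if $m\ge D$, and Lemma \ref{count} if $m<D$.
\end{remark}

\subsection{Optimality among all smooth inner maps}
Lemma \ref{cusp} relies on shifts and monotonicity. For $d\ge3$, the critical exponent is the same without them.

\begin{theorem}\label{general}
Let $d\ge3$, $m\ge1$, $0<\alpha\le1$ and $\sup_s\|\Phi_s\|_{C^m([0,1]^d)}<\infty$. If every $f\in\cH^\alpha([0,1]^d)$ has a representation \eqref{M3} with a $\beta$-H\"older $g$, then $\beta\le\alpha/\max\{m,d\}$.
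\end{theorem}

We use three facts from tame geometry. First, the structure $\R_{\rm an,exp}$ is o-minimal \cite{DM}. Second, the volume of the members of a semialgebraic family of subsets of $[0,1]^d$ is a function of the parameters that is definable in this structure \cite{CLR}. Third, in such a structure a definable family of nonempty sets has a definable selection, and the members of a definable family of univariate functions have a uniformly bounded number of monotone pieces \cite{vdD}.

\begin{lemma}\label{poly}
Let $P$ be a polynomial of degree at most $m$. Divide $[0,1]^d$ into $K^d$ congruent cubes $Q$, and put $V_Q(t)=|Q\cap\{|P-t|\le1\}|$. Then
\[
\int_\R\Big(\sum_QV_Q(t)^2\Big)^{1/2}dt\le C_{d,m}K^{-(d-1)/2}.
\]
\end{lemma}

\begin{proof}
Consider the volume of $\{x\in[0,1]^d:|x-z|\le1/K,\ |P(x)-t|\le1\}$. It is continuous in $z$, and definable in $z$, $t$, $1/K$ and the coefficients of $P$. Select a maximizer $z(t)\in[0,1]^d$ definably in all the parameters. Then $\R$ splits into at most $C_{d,m}$ intervals and points, on each of which every coordinate of $z$ is monotone. So the image of $z$ is covered by $CK$ of the cubes $Q$, and its closed $(1/K)$-neighborhood $\Omega$ has volume at most $CK^{1-d}$. By Fubini's theorem,
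\[
\int_\R\max_QV_Q(t)\,dt\le\int_\R\big|\Omega\cap\{|P-t|\le1\}\big|\,dt=2|\Omega|,\qquad\int_\R\sum_QV_Q(t)\,dt=2 .
\]
The claim follows from $\sum_QV_Q^2\le\max_QV_Q\cdot\sum_QV_Q$ and the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{general}]
Lemma \ref{count}(a) gives $\beta\le\alpha/d$. We keep the notation of its proof, put $k=2^{\lceil l/m\rceil}$, and claim that
\begin{equation}\label{Xl2}
X_l(n)\le C\min\big\{1,(k/n)^{(d-1)/2}\big\}.
\end{equation}
By \eqref{Xl}, we may assume $k\le n$. Divide $[0,1]^d$ into cubes $B$ of side $1/k$. On each $B$, a Taylor polynomial $P_B$ satisfies $|\Phi_s-P_B|\le Ck^{-m}\le C2^{-l}$. If $Q\subset B$ and $\Lambda\in\cF_l$ is supported in $[i2^{-l},(i+1)2^{-l}]$, then
\[
0\le a_{Q,\Lambda}\le\big|Q\cap\{|2^lP_B-t|\le C_0\}\big|\qquad\text{for all }t\in[i,i+1].
\]
Rescale $B$ to the unit cube and apply Lemma \ref{poly} to $2^lP_B/C_0$ with $K=n/k$. This gives
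\[
\sum_{\Lambda\in\cF_l}\Big(\sum_{Q\subset B}a_{Q,\Lambda}^2\Big)^{1/2}\le C|B|\,(k/n)^{(d-1)/2}.
\]
Summing over $B$ proves \eqref{Xl2}.

Since $\alpha\le(d-1)/2$, it follows that $n^\alpha X_l(n)\le C2^{l\alpha/m}$. By \eqref{Xl}, we still have $n^\alpha X_l(n)\to0$ for each $l$. If $\beta>\alpha/m$, dominated convergence again contradicts \eqref{chain}.
\end{proof}

\subsection{Finite superpositions with a fixed inner function}
We return to the setting of \eqref{SCTW}, now with a generating function and weights that do not depend on $N$.

\begin{theorem}\label{finite}
Let $\kappa>\max\{m,d\}$, and let $\phi(t)=\varphi(t/2)\in C^m$ be given by case {\rm(A)}. For every $0<\alpha\le1$ and $A\ge1$, there is a constant $C$ with the following property. For every odd $N$ and $f\in\cH^\alpha([0,1]^d)$, there are $g_q\in C^\infty(\R)$ with $\|g_q\|_\infty\le C\|f\|_\alpha$ such that
\[
\Big\|f-\frac1N\sum_{q=1}^Ng_q\Big(\sum_{p=1}^d2^{p-1}\phi\big(x_p+\tfrac{2q}N\big)\Big)\Big\|_\infty\le CN^{-A}\|f\|_\alpha .
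\]
\end{theorem}

\begin{proof}
By \eqref{fold}, we may work on $\T^d$. We may also assume that $N$ is large and $\|f\|_\alpha\le1$. Choose $\eps$ with $13\eps=\kappa^{-2A}$, and let $\cL$ be as in \eqref{lift}. Put
\[
y_q=x+q/N,\qquad T_Ng(x)=\frac1N\sum_{q=1}^Ng(q/N,\Psi(y_q)),\qquad R_N=\mathrm{Id}-T_N\cL .
\]
For $u\in\cH^\gamma$ with $0<\gamma\le1$, write $v=u/W$ and $\chi_q=\chi(\Psi(y_q))$. Then
\[
R_Nu(x)=v(x)\Big(W(x)-\frac1N\sum_q\chi_q\Big)+\frac1N\sum_q\chi_q\big[v(x)-v\big(\Gamma(\Psi(y_q))-q/N\big)\big].
\]
The first term is at most $C_\chi\|u\|_\infty/N$. For the second, fix $j_0$ with $d\sum_{j>j_0}\theta_j\le\eps$, and put $J=\lfloor\eps N/d\rfloor$. Every $q$ belongs to one of three classes.
\begin{itemize}
\item If $y_q\in E_J^d$, the bracket is at most $C_\chi2^{-\gamma J}\|u\|_\gamma$, by Lemma \ref{sep}(i).
\item The indices with $y_q\notin E_{j_0}^d$ have total weight $\frac1N\sum\chi_q\le\eps+C_\chi/N$. Indeed, this is a Riemann sum of a function of $s$ whose variation is bounded uniformly in $x$, and whose integral is at most $\eps$ by \eqref{cut}.
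\item Otherwise, a coordinate of $y_q$ lies in $G_j$ for some $j_0<j\le J$. Since $N$ is odd, the points $2^j(x_p+q/N)$ are equally spaced modulo $1$. So each pair $(p,j)$ accounts for at most $\theta_jN+1$ indices, and there are at most $2\eps N$ such indices in all.
\end{itemize}
For large $N$, we obtain the first of the two bounds
\[
\|R_Nu\|_\infty\le13\eps\|u\|_\infty+K2^{-\gamma J}\|u\|_\gamma,\qquad\|R_Nu\|_{\gamma/\kappa}\le K\|u\|_\gamma .
\]
The second holds because $\Gamma\circ\Psi$ is $(1/\kappa)$-H\"older. The constant $K\ge1$ is independent of $N$ and $\gamma$.

Let $n$ be the largest integer with $\kappa^n\le\sqrt N$, and put $r_i=R_N^if$. Then $\|r_i\|_{\alpha/\kappa^i}\le K^i$. Since $13\eps\le\frac12$, induction gives
\[
\|r_i\|_\infty\le\kappa^{-2Ai}+2K^n2^{-\alpha J/\sqrt N},\qquad0\le i\le n .
\]
The last term is at most $2N^C2^{-c\sqrt N}$. Hence $\|r_n\|_\infty\le CN^{-A}$ and $\sum_{i<n}\|r_i\|_\infty\le C$. The function $g=\cL\sum_{i<n}r_i$ satisfies $f-T_Ng=r_n$. We take for $g_q$ a mollification of $g(q/N,\cdot)$ with uniform error at most $N^{-A}$.
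\end{proof}

\subsection{Concluding remarks}
The obstruction to smooth inner functions disappears once the finite outer sum is replaced by an average over one parameter. The transition at $m=d$ in \eqref{range} has a counterpart in \cite{SCTW}, where the generating function rises by about $h^d$ over a cell of length about $h$. This flatness is what separates $h^{-d}$ cubes on a line. When it is imposed at all scales, and the gaps of each generation rise by a comparable amount, it is compatible with $d-1$ continuous derivatives.

Our outer functions are only H\"older continuous, and Theorem \ref{main} shows that this is unavoidable for H\"older targets. Accordingly, Theorem \ref{finite} bounds the number and size of the outer terms, but not their derivatives or the cost of storing them. We have not decided the endpoint exponent for $\alpha=1$ in Remark \ref{Lip}, and we have not treated targets of smoothness greater than one.

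\end{document}
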